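# A Short Proof of the Tsukuma–Kubokawa Condition for Minimaxity in Estimation of a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats the estimation of a normal mean matrix under invariant quadratic loss when the covariance matrix is unknown. Tsukuma and Kubokawa proved that an exponentially weighted combination of the James–Stein and modified Stein estimators is minimax, provided that an explicit quadratic polynomial is nonpositive on the unit interval. A short proof of their theorem is given under the same condition, for every non-square mean matrix and nonsingular Wishart matrix. First, the unbiased risk estimate is derived by two one-dimensional integrations by parts. Next, the combination is treated as a single modified Stein-type estimator, whose scalar coefficient turns out to minimize a quadratic bound on the risk estimate. This removes the term-by-term analysis of the original proof.

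*Key words and phrases:* Decision theory, integration by parts, James–Stein estimator, minimaxity, random weight, shrinkage estimation, unbiased risk estimate.

## 1 Introduction

Efron and Morris (1976) found that matricial shrinkage of a normal mean matrix can be improved by further scalar shrinkage. Konno (1991, 1992) carried this over to an unknown covariance matrix by means of an unbiased risk estimate. Tsukuma and Kubokawa (2005), referred to below as TK, made the modification into a general method. Their main result, Theorem 4.1, is a condition for the minimaxity of a randomly weighted combination of two shrinkage estimators. Other random weights were later studied by Yuasa and Kubokawa (2023), and priors combining the two kinds of shrinkage by Matsuda, Komaki and Strawderman (2023). We know of no proof of TK's theorem other than the original one, and the aim here is to give a simpler one.

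To fix the setting, let

$$
\boldsymbol X\sim\mathcal N_{m\times p}(\boldsymbol\Theta,\boldsymbol I_m\otimes\boldsymbol\Sigma)
\quad\text{and}\quad
\boldsymbol S\sim\mathcal W_p(n,\boldsymbol\Sigma)
\tag{1.1}
$$

be independent, with $\boldsymbol\Theta$ and the positive definite matrix $\boldsymbol\Sigma$ unknown. We assume throughout that $n\ge p$ and $m\ne p$. The risk $R(\boldsymbol\Theta,\widehat{\boldsymbol\Theta})$ is the expectation of the loss

$$
\operatorname{tr}(\widehat{\boldsymbol\Theta}-\boldsymbol\Theta)\boldsymbol\Sigma^{-1}(\widehat{\boldsymbol\Theta}-\boldsymbol\Theta)^t.
\tag{1.2}
$$

It is classical that $\boldsymbol X$ is minimax with constant risk $mp$. An estimator is therefore minimax if its risk never exceeds $mp$.

Put $q=\min(m,p)$ and write $\boldsymbol X\boldsymbol S^{-1}\boldsymbol X^t=\sum_{i=1}^q f_i\boldsymbol r_i\boldsymbol r_i^t$, where the $\boldsymbol r_i$ are orthonormal and $f_1>\dots>f_q>0$ almost surely. Let $T=\sum_i f_i$. Indices run over $1,\dots,q$. For functions $u_i$ of $f=(f_1,\dots,f_q)$, consider

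$$
\widehat{\boldsymbol\Theta}_u=\boldsymbol X-\sum_i\frac{u_i}{f_i}\boldsymbol r_i\boldsymbol r_i^t\boldsymbol X.
\tag{1.3}
$$

For either ordering of $m$ and $p$, this is TK's equivariant class with $\psi_i=u_i/f_i$. Define

$$
\nu=|m-p|-1,\qquad k_i=n-p+2i+1,\qquad k=k_1,
$$

$$
d_i=\frac{m+p-2i-1}{k_i},\qquad
\beta_0=\frac{mp-2}{k},\qquad
\beta_1=\frac2k\sum_{i\ge2}(1+d_i).
$$

Then $k_i\ge3$, $d_1\ge\dots\ge d_q\ge0$, and

$$
k_q=n+m-\nu,\qquad k_i=k_q-2(q-i),\qquad k_id_i=\nu+2(q-i).
\tag{1.4}
$$

The James–Stein estimator $\widehat{\boldsymbol\Theta}^{JS}$, the Stein estimator $\widehat{\boldsymbol\Theta}^{ST}$ and the modified Stein estimator $\widehat{\boldsymbol\Theta}^{MST}$ correspond to $u_i=\beta_0f_i/T$, $u_i=d_i$ and $u_i=d_i+\beta_1f_i/T$, respectively. TK's combined estimator is

$$
\widehat{\boldsymbol\Theta}^{CM}=(1-\varepsilon)\widehat{\boldsymbol\Theta}^{MST}+\varepsilon\widehat{\boldsymbol\Theta}^{JS},
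\tag{1.5}
$$

where $\varepsilon=e^{-\gamma T}$ for a constant $\gamma>0$.

TK's proof starts by quoting Konno's risk estimate, which rests on the Stein and Stein–Haff identities and on a calculus of eigenvalues and eigenvectors. It splits the estimate into four parts, and the first part into three more. The six pieces are bounded separately and reassembled, and the sign of an auxiliary quadratic is then examined. This suggests two questions:

(a) Can the risk estimate be obtained without matrix differentiation?

(b) Can the combination be handled without separating its two components and their cross terms?

Section 2 answers (a). In the classical coordinates for the distribution of the roots $f_i$ (Anderson, 2003, Chapter 13), two scalar integrations by parts suffice. The idea of integrating by parts directly in the eigenvalues was used by Sheena (1995) for covariance estimation.

Section 3 answers (b) and proves the theorem. The estimator (1.5) has $u_i=a_i+\beta f_i/T$, and the risk estimate is bounded once for this form. The key is the identity (3.4): for every value of the weight, $\beta$ lies at the vertex of the parabola in the bound. The elementary inequalities used along the way also occur in TK, and the comparison of successive Stein coefficients is a standard device (see also Konno, 2013, Propositions 2 and 5). Here they are applied to one expression instead of six.

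The cases $m>p$ and $m<p$ are treated together. No lemma of TK or Konno is assumed. Besides the minimaxity of $\boldsymbol X$, we quote only two textbook changes of variables.

## 2 A unified expression for the risk

### 2.1 The unbiased risk estimate

Write $\partial_i=\partial/\partial f_i$ and

$$
\Phi(u)=\sum_i\frac{k_qu_i^2-2\nu u_i}{f_i}-2\sum_{i<j}\frac{(1+u_i)^2-(1+u_j)^2}{f_i-f_j}.
\tag{2.1}
$$

The following lemma is Konno's formula in terms of the $u_i$, with explicit regularity conditions. It is proved in the next subsection.

**Lemma 2.1** *Let $mp\ge3$. Suppose that each $u_i$ is continuously differentiable on $\{f_1>\dots>f_q>0\}$, with $u_i$ and $T\partial_iu_i$ bounded. If $\nu=0$, suppose also that $Tu_q/f_q$ is bounded. Then $R(\boldsymbol\Theta,\widehat{\boldsymbol\Theta}_u)=mp+E[\widehat\Delta]$, where*

$$
\widehat\Delta=\Phi(u)-4\sum_i(1+u_i)\partial_iu_i.
\tag{2.2}
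$$

### 2.2 Proof of the lemma

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. The two changes of variables are as follows.

(J1) If a $p\times p$ matrix $\boldsymbol B$ has density proportional to $|\det\boldsymbol B|^{n-p}e^{-\|\boldsymbol B\|^2/2}$, then $\boldsymbol B^t\boldsymbol B\sim\mathcal W_p(n,\boldsymbol I_p)$ (Anderson, 2003, Lemma 13.3.1).

(J2) Let $\boldsymbol R$ and $\boldsymbol O$ range over the orthogonal groups of orders $m$ and $p$, with Haar measures $d\boldsymbol R$, $d\boldsymbol O$ and columns $\boldsymbol r_i$, $\boldsymbol o_i$. Up to a constant, Lebesgue measure on $m\times p$ matrices is the image of $J(f)\,df\,d\boldsymbol R\,d\boldsymbol O$ under $\boldsymbol W=\sum_i\sqrt{f_i}\,\boldsymbol r_i\boldsymbol o_i^t$, where

$$
J(f)=\prod_if_i^{\nu/2}\prod_{i<j}(f_i-f_j),\qquad f_1>\dots>f_q>0.
$$

This is the Jacobian of the singular value decomposition (James, 1954).

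**Proof of Lemma 2.1.** By equivariance we may take $\boldsymbol\Sigma=\boldsymbol I_p$. Put $N=n+m$.

Represent $\boldsymbol S=\boldsymbol B^t\boldsymbol B$ as in (J1), with $\boldsymbol B$ independent of $\boldsymbol X$. Substitute $\boldsymbol X=\boldsymbol W\boldsymbol B$, which has Jacobian $|\det\boldsymbol B|^m$. Apply (J2) to $\boldsymbol W$ and rename $\boldsymbol O^t\boldsymbol B$ as $\boldsymbol B$, which changes neither $\boldsymbol S$ nor $d\boldsymbol B$. If $\boldsymbol b_i^t$ denotes the $i$-th row of $\boldsymbol B$, then

$$
\boldsymbol X=\sum_i\boldsymbol X_i,\qquad \boldsymbol X_i=\sqrt{f_i}\,\boldsymbol r_i\boldsymbol b_i^t=\boldsymbol r_i\boldsymbol r_i^t\boldsymbol X.
$$

These $f_i$ and $\boldsymbol r_i$ are those of (1.3), and $(f,\boldsymbol R,\boldsymbol B)$ has density proportional to

$$
J(f)\,|\det\boldsymbol B|^{N-p}e^{-\mathcal E/2},\qquad
\mathcal E=\|\boldsymbol X-\boldsymbol\Theta\|^2+\|\boldsymbol B\|^2.
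\tag{2.3}
$$

Let $\lambda_i=\|\boldsymbol b_i\|^2$, $\mu_i=\langle\boldsymbol X_i,\boldsymbol X-\boldsymbol\Theta\rangle$ and $v_i=u_i^2+2u_i$. The $\boldsymbol X_i$ are mutually orthogonal, so the loss of $\widehat{\boldsymbol\Theta}_u$ minus that of $\boldsymbol X$ is

$$
\sum_i\frac{u_i^2\lambda_i-2u_i\mu_i}{f_i}
=\sum_i\Big\{\frac{u_i^2}{f_i}(\lambda_i+\mu_i)-v_i\frac{\mu_i}{f_i}\Big\}.
\tag{2.4}
$$

With the direction of $\boldsymbol b_i$ held fixed, $\lambda_i+\mu_i=\lambda_i\,\partial\mathcal E/\partial\lambda_i$. Also $\mu_i/f_i=\partial_i\mathcal E$. Given all the other coordinates, $\lambda_i$ has density proportional to $\lambda_i^{N/2-1}e^{-\mathcal E/2}$, and $f_i$ has density proportional to $Je^{-\mathcal E/2}$. Integration by parts in $\lambda_i$ and in $f_i$ therefore gives

$$
E\Big[\frac{u_i^2}{f_i}(\lambda_i+\mu_i)\Big]=E\Big[\frac{Nu_i^2}{f_i}\Big],\qquad
E\Big[v_i\frac{\mu_i}{f_i}\Big]=2E\big[\partial_iv_i+v_i\,\partial_i\log J\big].
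\tag{2.5}
$$

Here $\partial_iv_i=2(1+u_i)\partial_iu_i$ and $\partial_i\log J=\nu/(2f_i)+\sum_{j\ne i}(f_i-f_j)^{-1}$. Inserting (2.5) into (2.4) and using $N-\nu=k_q$ yields (2.2).

It remains to justify (2.5). There are no boundary terms at infinity because of the exponential factor. There are none at $\lambda_i=0$ or $f_i=f_{i\pm1}$, where $\lambda_i^{N/2}$ or $J$ vanishes. At $f_q=0$, the factor $J$ vanishes if $\nu\ge1$. If $\nu=0$, then $mp\ge3$ forces $q\ge2$, and $v_q=O(f_q/T)$ vanishes there instead.

For absolute convergence, note that

$$
(1+\lambda_i+|\mu_i|)e^{-\mathcal E/2}\le Ce^{-(\|\boldsymbol X\|^2+\|\boldsymbol B\|^2)/4},\qquad \|\boldsymbol X\|^2=\sum_lf_l\lambda_l,
$$

with $C$ depending on $\boldsymbol\Theta$. Use this bound in (2.3) and integrate out $\boldsymbol B$ by rescaling each $\boldsymbol b_l$, $l\le q$. What is left is a constant multiple of $\pi(f)=J(f)\prod_l(1+f_l)^{-N/2}$. Bounding $f_l$ and $f_l-f_{l'}$, $l<l'$, by $1+f_l$ gives

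$$
\frac{\pi(f)}{f_i-f_j}\le\prod_l(1+f_l)^{-k/2}\quad(i<j),\qquad
\frac{\pi(f)}{f_q}\le f_q^{-1/2}\prod_l(1+f_l)^{-k/2}\quad(\nu\ge1).
$$

Both bounds are integrable since $k\ge3$. By assumption, $|u_i|/f_i$ and $|\partial_iu_i|$ are $O(1/f_q)$ if $\nu\ge1$, and $O(1/(f_{q-1}-f_q))$ if $\nu=0$. Hence every term in (2.5) is integrable. ■

## 3 Minimaxity of the combined estimator

Let $\delta=\beta_0-\beta_1$. TK's polynomial is $g(\varepsilon)=c_0+c_1\varepsilon+c_2\varepsilon^2$, where

$$
\begin{aligned}
c_0&=-q^2\nu d_q-k\beta_1^2+\frac4e\Big\{\delta(1+d_1+\beta_1)-\sum_id_i-\sum_id_i^2-\beta_1d_q\Big\},\\
c_1&=-2k\beta_1\delta+\frac4e\Big\{\delta^2-\delta(d_1+d_q)+\sum_id_i^2\Big\},\\
c_2&=q^2\nu d_q+2(mp-2)\beta_1-k\beta_1^2-(mp-2)\beta_0=q^2\nu d_q-k\delta^2.
\end{aligned}
\tag{3.1}
$$

For $m<p$, TK define the polynomial through the substitution $(n,m,p)\to(n+m-p,p,m)$. This leaves $q$, $\nu$, $k_i$, $d_i$, $\beta_0$ and $\beta_1$ unchanged, so (3.1) covers both cases.

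**Theorem 3.1** (TK, Theorem 4.1) *Let $n\ge p$ and $m\ne p$. If*

$$
\sup_{0<\varepsilon<1}g(\varepsilon)\le0,
\tag{3.2}
$$

*then for every $\gamma>0$ the estimator $\widehat{\boldsymbol\Theta}^{CM}$ is minimax under the loss* (1.2).

**Remark 3.1** TK define the Stein estimator for $|m-p|\ge2$ and also tabulate (3.1) for $m=p+1$. All these cases are included. The restriction $m\ne p$ cannot be removed. If the same formulas are used for $m=p$, then (2.3) holds with $\nu=-1$, while $u_q$ has a nonzero limit as $f_q\to0$. Thus $E[u_q^2\lambda_q/f_q]=\infty$ and the risk is infinite. ■

**Remark 3.2** The proof uses only that $\varepsilon$ is a continuously differentiable function of $T$ with values in $[0,1]$ and $0\le-T\varepsilon'(T)\le1/e$. Under (3.2), the conclusion therefore holds for every such weight. ■

**Proof of Theorem 3.1.** If $mp=2$, then $d_1=\beta_0=\beta_1=0$ and the estimator is $\boldsymbol X$. So let $mp\ge3$. The estimator is (1.3) with

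$$
u_i=a_i+\beta w_i,\qquad a_i=(1-\varepsilon)d_i,\qquad \beta=(1-\varepsilon)\beta_1+\varepsilon\beta_0,\qquad w_i=f_i/T.
$$

The sequences $a_i$, $w_i$ and $u_i$ are nonnegative and nonincreasing, $\beta\ge0$, and $\sum_iw_i=1$. Put $\tau=-T\varepsilon'(T)=\gamma Te^{-\gamma T}\in[0,1/e]$. Then

$$
T\partial_iu_i=\beta(1-w_i)-\tau(\delta w_i-d_i).
\tag{3.3}
$$

Since $d_q=0$ when $\nu=0$, all the assumptions of Lemma 2.1 hold.

The coefficients are linked by the identity

$$
k\beta=\sum_ik_i(d_i-a_i)+2\sum_{i\ge2}(1+a_i).
\tag{3.4}
$$

Indeed, both sides are affine in $\varepsilon$. At $\varepsilon=0$ this is the definition of $\beta_1$. At $\varepsilon=1$ it is the definition of $\beta_0$, because $\sum_ik_id_i=mp-2q$. Subtracting these two cases gives $k\delta=\sum_ik_id_i-2\sum_{i\ge2}d_i\ge0$.

Collecting powers of $\varepsilon$, with $\beta=\beta_1+\varepsilon\delta$, shows that (3.1) is the expansion of $g(\varepsilon)=-H+(4/e)K$, where

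$$
H=q^2\nu d_q(1-\varepsilon^2)+k\beta^2\ge0,\qquad
K=\delta(1+a_1+\beta)-\sum_i(1+a_i)d_i-\beta d_q.
$$

It suffices to prove

$$
T\widehat\Delta\le-H+4\tau K.
\tag{3.5}
$$

The right side equals $-(1-e\tau)H+e\tau g(\varepsilon)$, which is nonpositive by (3.2).

*The scalar part.* Expand (2.1) in powers of $\beta$. The coefficient of $\beta^2$ in $T\Phi(u)$ is $k_q-2\sum_{i<j}(w_i+w_j)=k$, so

$$
T\Phi(u)=T\Phi(a)+k\beta^2+2\beta\sum_i\Big\{k_qa_i-\nu-2\sum_{j>i}\frac{(1+a_i)f_i-(1+a_j)f_j}{f_i-f_j}\Big\}.
$$

Each quotient is at least $1+a_i$, since $a_j\le a_i$. By (1.4), the expression in braces is then at most $-k_i(d_i-a_i)$.

For the derivative term, use $\sum_i(1+u_i)w_i\le1+u_1\le1+a_1+\beta$ and $\sum_iw_id_i\ge d_q$. These give

$$
\sum_i(1+u_i)(1-w_i)\ge\sum_{i\ge2}(1+a_i),\qquad
\sum_i(1+u_i)(\delta w_i-d_i)\le K.
$$

It follows from (2.2) and (3.3) that

$$
T\widehat\Delta\le T\Phi(a)+k\beta^2-2\beta\Big\{\sum_ik_i(d_i-a_i)+2\sum_{i\ge2}(1+a_i)\Big\}+4\tau K.
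\tag{3.6}
$$

By (3.4), the right side is $T\Phi(a)-k\beta^2+4\tau K$.

*The matricial part.* Replacing each $f_i-f_j$ in (2.1) by the larger number $f_i$ gives $\Phi(a)\le\sum_i\Gamma_i/f_i$, where

$$
\Gamma_i=k_qa_i^2-2\nu a_i-2\sum_{j>i}\big\{(1+a_i)^2-(1+a_j)^2\big\}.
$$

For $i<q$, we have by (1.4) and $a_{i+1}\le a_i\le d_i$ that

$$
\begin{aligned}
\Gamma_i-\Gamma_{i+1}
&=(a_i-a_{i+1})\big\{k_q(a_i+a_{i+1})-2\nu-2(q-i)(2+a_i+a_{i+1})\big\}\\
&=k_i(a_i-a_{i+1})(a_i+a_{i+1}-2d_i)\le0.
\end{aligned}
$$

Hence $\Gamma_i\le\Gamma_q=-\nu d_q(1-\varepsilon^2)\le0$ for all $i$. The Cauchy–Schwarz inequality gives $T\sum_if_i^{-1}\ge q^2$, and so

$$
T\Phi(a)\le-q^2\nu d_q(1-\varepsilon^2).
$$

Together with (3.6), this proves (3.5) and the theorem. ■

The same calculation contains TK's dominance result for the Stein estimator.

**Corollary 3.1** (TK, Theorem 3.1) *Let $n\ge p$ and $m\ne p$. For every constant $\beta$ with $0<\beta\le2\beta_1$, the estimator $\widehat{\boldsymbol\Theta}^{ST}-(\beta/T)\boldsymbol X$ dominates $\widehat{\boldsymbol\Theta}^{ST}$ under the loss* (1.2).

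**Proof.** The range of $\beta$ is empty unless $q\ge2$. The derivation of (3.6) applies with $a=d$, $\tau=0$ and any constant $\beta>0$, and the inequality is strict because $d_1>d_2$. Thus

$$
\widehat\Delta<\Phi(d)+k\beta(\beta-2\beta_1)/T\le\Phi(d).
$$

By Lemma 2.1, the risk of $\widehat{\boldsymbol\Theta}^{ST}$ is finite and equals $mp+E[\Phi(d)]$. ■

## REFERENCES

Anderson, T.W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *Ann. Statist.*, **4**, 22–32.

James, A.T. (1954). Normal multivariate analysis and the orthogonal group. *Ann. Math. Statist.*, **25**, 40–75.

Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix. *J. Multivariate Anal.*, **36**, 44–55.

Konno, Y. (1992). Improved estimation of matrix of normal mean and eigenvalues in the multivariate F-distribution. Doctoral dissertation, Univ. Tsukuba.

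Konno, Y. (2013). Shrinkage estimation of a mean matrix of a multivariate complex normal distribution. arXiv:1302.1950.

Matsuda, T., Komaki, F. and Strawderman, W.E. (2023). Double shrinkage priors for a normal mean matrix. arXiv:2311.13137.

Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Statist. Soc.*, **25**, 35–48.

Tsukuma, H. and Kubokawa, T. (2005). Methods for improvement in estimation of a normal mean matrix. Discussion Paper CIRJE-F-378, Univ. Tokyo. Published in *J. Multivariate Anal.*, **98** (2007), 1592–1610. Theorem numbers refer to the discussion paper.

Yuasa, R. and Kubokawa, T. (2023). Weighted shrinkage estimators of normal mean matrices and dominance properties. *J. Multivariate Anal.*, **194**, 105138.
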